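\documentclass{article}

\usepackage{amsmath,amssymb,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\stoch}{\stackrel{\mathsf{P}}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\theoremstyle{plain}
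\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\theorembodyfont{\rmfamily}
\newtheorem{Ex}[Lem]{Example}
\newcommand{\proofbegin}{\noindent\textbf{Proof.} }
\newcommand{\proofend}{\hfill$\square$}

\begin{document}

\begin{center}
{\bfseries\Large A necessary and sufficient condition for convergence\\[1mm]
of integrals of random step processes}\\[5mm]
{\sl Claude. Autonomous unpublished manuscript.}
\end{center}

\begin{abstract}
First, we characterize the sequences of random step processes whose stochastic
integrals are tight over all adapted integrands that are bounded by one and have
increments no larger than those of the integrator. These are exactly the
sequences that become good (uniformly tight) after adding a corrector whose norm
has a tight integral against the variation of the integrator. No moment or
dependence assumption is made. If the step processes converge to a continuous
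semimartingale, jointly with their integrals against themselves, then the same
condition is necessary and sufficient for the integrals of all controlled
integrands to converge to an It\^o integral plus a first order correction. All
possible corrections are determined.

Next, for partial sums of a stationary ergodic sequence $(\xi_k)$, normalized by
$\sqrt n$, the condition is shown to be equivalent to finite variance together
with a decomposition into square integrable martingale differences and the
coboundary of an adapted $g$ with $\EE\|\xi_0\|\|g\|<\infty$. This gives
convergence of stochastic integrals, of rough path lifts, and of difference
equations with $C^1$ noise coefficient and well-posed limit, under the
Dedecker--Rio condition alone. In particular, the sharp strong mixing condition
for the central limit theorem suffices.
\end{abstract}

\section{Introduction}

The purpose of this paper is to find the condition on a sequence of step
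processes that governs the convergence of stochastic integrals whose integrands
are driven by the integrator itself.

For arbitrary adapted integrands the answer is classical. By Jakubowski, M\'emin
and Pag\`es \cite{JMP} and Kurtz and Protter \cite{KP1}, \cite{KP2}, the
integrals converge for all jointly convergent integrands if and only if the
integrators are uniformly tight, or \emph{good}. Recent extensions to other
topologies, such as S{\o}jmark and Wunderlich \cite{SW}, keep a hypothesis of
this kind. It is a severe hypothesis: partial sums of a stationary ergodic
sequence, divided by $\sqrt n$, are good only if the summands are martingale
differences. Isp\'any and Pap \cite[Example 2.3]{IP} observed that their
conditions for diffusion approximation do not imply goodness. In
\cite[Theorem 3.2]{IP} they treated integrands that are functionals of the
integrator without assuming goodness. Their conditions are sufficient ones, and
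have to be verified anew for each functional.

We consider the bounded adapted integrands whose increments are no larger than
those of the integrator $S$. Up to constant factors, this class contains bounded
Lipschitz functions of $S$, and of solutions of difference equations with
bounded coefficients driven by $S$. We prove (see Theorem \ref{Structure}) that
the integrals of this class are tight if and only if there is an adapted
\emph{corrector} $R$, with tight initial value, such that
\[
 S+R \ \text{ is good} \qquad\text{and}\qquad
 \sum_k\|R_k\|\,\|S_k-S_{k-1}\| \ \text{ is tight.}
\]
If $S$ converges to a continuous semimartingale $\cU$, for instance to a
diffusion process, then $R$ can be chosen to tend to zero (see Theorem
\ref{Small}). Suppose that the single integral $\int S_-\,\dd S^\top$ also
converges, jointly with $S$. Then a corrector exists if and only if the integrals
of all jointly convergent controlled integrands tend to
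$\int\cH\,\dd\cU^\top+\int\cH'\,\dd\Gamma$, where $\cH$ and $\cH'$ are the limits
of the integrand and of its slope (see Theorem \ref{Conv}). The process $\Gamma$
has finite variation and does not depend on the integrand. Theorem \ref{Class}
lists all pairs $(\cU,\Gamma)$ that occur. A corrector also yields tightness of
the rough path norms (see Theorem \ref{Rough}). For good sequences this is due to
Coutin and Lejay \cite{CL} and Chevyrev and Friz \cite{CF}.

Correctors have long been used as a sufficient device, starting with Gordin
\cite{G}. The closest result is Kurtz and Protter \cite[Theorem 5.10]{KP1}, where
a decomposition of the integrator into a good part and a vanishing part is
assumed, with further conditions on the latter. Our passage from a corrector to
the limit is their integration by parts. What is new is that a corrector must
exist, together with the exact size condition on it. Some condition is needed
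beyond convergence of $\int S_-\,\dd S^\top$, since otherwise Lie brackets of any
order can appear in the limit (Sussmann \cite{Su}).

For stationary ergodic increments we make the condition explicit (see Theorem
\ref{Stat}). It holds under the condition of Dedecker and Rio \cite{DR}, and
hence under the mixing condition of Doukhan, Massart and Rio \cite{DMR}, which is
essentially optimal already for the central limit theorem (see Corollaries
\ref{Diff} and \ref{Mix}). Among earlier results, Hansen \cite{H} needs stronger
moment and mixing assumptions, while Ibragimov and Phillips \cite{IbP} and Lin
and Wang \cite{LW} deal with linear and causal processes. The rough path method
of Kelly and Melbourne \cite{KM} and Chevyrev et al.\ \cite{CFKMZ} requires
bounds on moments of the partial sums of an order larger than two. Galton and
Melbourne \cite{GM} prove convergence of $\int S_-\,\dd S^\top$ under Gordin type
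conditions. Rough invariance principles in $L^2$ settings are given by Deuschel,
Orenshtein and Perkowski \cite{DOP} and by Engel, Friz and Orenshtein \cite{EFO}.
We use neither a Markov structure nor square integrability of the corrector, but
we do not claim to cover the Kipnis--Varadhan setting of \cite{DOP}. All our
necessity statements concern the whole class of integrands; particular integrals
may converge without a corrector (see Example \ref{Linear}).

The correctors are obtained as Lagrange multipliers, much like shadow prices in
markets with transaction costs (Jouini and Kallal \cite{JK}). Moment assumptions
are avoided by a change of measure of the type used by Yan \cite{Y} for the
Bichteler--Dellacherie theorem.

\section{Correctors of step processes}

For each $n\in\NN$, let $(\cF^n_k)_{0\leq k\leq n}$ be a filtration. An
\emph{array} is a family $X=(X^n_k)$ of $\cF^n_k$-measurable random vectors or
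matrices. We identify it with the sequence of step processes
$(X^n_{\lfloor nt\rfloor})_{t\in[0,1]}$ and usually omit the superscript $n$.
Norms of vectors and matrices are Euclidean. Put $\Delta X_k:=X_k-X_{k-1}$ and
\[
 X^*:=\max_{k\leq n}\|X_k\|,\qquad \var X:=\sum_{k=1}^n\|\Delta X_k\|,\qquad
 (K\cdot X)_k:=\sum_{l=1}^k\langle K_{l-1},\Delta X_l\rangle .
\]
A family of random variables is \emph{tight} if it is bounded in probability. An
array $X$ is \emph{negligible} if $X^*\stoch0$, and $X\approx Y$ means that $X-Y$
is negligible. Weak convergence in the Skorokhod space is denoted by $\distr$;
all limit processes below are continuous. The \emph{$\vare$-skeleton} of $X$
started at time $j$ is given by $Y_j:=X_j$ and, for $k>j$, by $Y_k:=Y_{k-1}$ if
$\|X_k-Y_{k-1}\|\leq\vare$ and $Y_k:=X_k$ otherwise.

An array $G$ is called \emph{good} if the variables $(K\cdot G)_n$, where
$n\in\NN$ and $K$ is adapted with $K^*\leq1$, form a tight family. Arrays with
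tight variation and $L^2$-bounded martingales are good. We use the following
standard properties of a good array $G$ (see Jacod and Shiryaev
\cite[Section VI.6, in particular VI.6.15 and VI.6.22]{JS}).
\begin{enumerate}
\item[(G1)] If $K^*$ is tight, then $K\cdot G$ is good and $(K\cdot G)^*$ is
 tight. Moreover, $\PP((K\cdot G)^*>c\delta)\leq\PP(K^*>\delta)+o(1)$ as
 $c\to\infty$, uniformly in $n$, $K$ and $\delta>0$. The sums
 $\sum_i\|G_{\tau_{i+1}}-G_{\tau_i}\|^2$ along increasing stopping times form a
 tight family.
\item[(G2)] $G=G_0+M+B$, where $M$ is a square integrable martingale, and both
 $\var B$ and $\langle M\rangle_n:=\sum_{k\leq n}\EE(\|\Delta M_k\|^2\mid\cF_{k-1})$
 are tight.
\item[(G3)] If $(K,G)\distr(\cK,\cG)$ for an array $K$ of any dimension, then
 $\cG$ is a semimartingale in the filtration of $(\cK,\cG)$. The integrals of the
 coordinates of $K$ against those of $G$ converge, jointly with $(K,G)$, to the
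 corresponding It\^o integrals.
\end{enumerate}
We also use the minimax theorem (Fan \cite{F}): if $\Phi(x,y)$ is affine and
continuous in $x$ on a compact convex set, and convex in $y$ on a convex set, then
$\inf_y\max_x\Phi=\max_x\inf_y\Phi$.

Throughout, $S$ is an $\RR^d$-valued array with $S_0=0$, and
\[
 \bS_{j,k}:=\sum_{l=j+1}^k(S_{l-1}-S_j)\Delta S_l^\top,\qquad \bS_k:=\bS_{0,k}.
\]
Let $\Lip_n(S)$ be the set of adapted $\RR^d$-valued $(H_k)_{0\leq k\leq n}$ with
\[
 H^*\leq1\qquad\text{and}\qquad\|\Delta H_k\|\leq\|\Delta S_k\|,\quad 1\leq k\leq n.
\]
We call $S$ \emph{Lipschitz good} if the family
$\{(H\cdot S)_n:n\in\NN,\ H\in\Lip_n(S)\}$ is tight. An array $R$ is a
\emph{corrector} of $S$ if $R_0$ is tight,
\[
 G:=S+R\ \text{ is good,}\qquad\text{and}\qquad
 A:=\sum_{k=1}^n\|R_k\|\,\|\Delta S_k\|\ \text{ is tight.}
\]
For any vector valued array $H$, summation by parts gives
\begin{equation}\label{parts}
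 \sum_{l=j+1}^kH_{l-1}\Delta S_l^\top
 =\sum_{l=j+1}^kH_{l-1}\Delta G_l^\top+\sum_{l=j+1}^k\Delta H_lR_l^\top
  -H_kR_k^\top+H_jR_j^\top .
\end{equation}

\begin{Lem}\label{Measure}
For each $n\in\NN$, let $C_n$ be a convex set of random variables whose absolute
values are bounded by one finite random variable $V_n$. Suppose that
$\bigcup_nC_n$ is tight. Then there are probability measures $\QQ_n$ equivalent
to $\PP$ such that $\EE_{\QQ_n}V_n<\infty$,
\[
 \sup_n\sup_{Y\in C_n}\EE_{\QQ_n}Y<\infty,
\]
and every family that is tight under $(\QQ_n)$ is tight under $\PP$.
\end{Lem}

\proofbegin
For $j\in\NN$, choose $c_j\geq1$ and $v_{n,j}\geq1$ such that
$\PP(Y>c_j)\leq2^{-j}$ for all $Y\in\bigcup_nC_n$, and
$\PP(V_n>v_{n,j})\leq2^{-j}$. The random variables $D$ with
\[
 0\leq D\leq\bone_{\{V_n\leq v_{n,j}\}},\qquad \EE D\geq1-2^{1-j}
\]
form a convex weak$^*$ compact subset of $L^\infty$. For $Y\in C_n$, the map
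$D\mapsto\EE DY$ is continuous on this set, and its value at
$D=\bone_{\{Y\leq c_j,\,V_n\leq v_{n,j}\}}$ is at most $c_j$. By the minimax
theorem, one element $D_{n,j}$ satisfies $\EE D_{n,j}Y\leq c_j$ for all
$Y\in C_n$. Markov's inequality gives $\PP(D_{n,j}<1/2)\leq2^{2-j}$. Put
\[
 D_n:=\sum_{j\leq n}\frac{D_{n,j}}{2^jc_j}+\sum_{j>n}\frac{D_{n,j}}{2^jc_jv_{n,j}} .
\]
Then $0<D_n\leq1$ a.s., $\EE D_nV_n<\infty$, and $\EE D_nY\leq1$ for $Y\in C_n$.
For $n\geq j$ we have $\PP(D_n<2^{-j-1}/c_j)\leq2^{2-j}$. Thus $1/D_n$ is tight,
and $\inf_n\EE D_n>0$. Let $\dd\QQ_n:=D_n\,\dd\PP/\EE D_n$. The last assertion
follows from $\PP(E)\leq\PP(D_n<\delta)+\QQ_n(E)/\delta$, valid for all events
$E$ and all $\delta>0$.
\proofend

\begin{Thm}\label{Structure}
An array $S$ is Lipschitz good if and only if it has a corrector. In this case
$S^*$, $\bS^*$ and $\sum_k\|\Delta S_k\|^2$ are tight, and so is $R^*$ for every
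corrector $R$.
\end{Thm}

\proofbegin
Let $R$ be a corrector. Given $k$, let $j\leq k$ be the last index with
$\|R_j\|\leq1$, or $j:=0$ if there is none. Then $\|S_j\|\leq G^*+1$ and
$\|S_k-S_j\|\leq A$. Hence $S^*$ and $R^*$ are tight. Taking the trace in
\eqref{parts}, we get
\[
 |(H\cdot S)_n|\leq|(H\cdot G)_n|+A+2R^*,\qquad H\in\Lip_n(S),
\]
so $S$ is Lipschitz good. With $H=S$, \eqref{parts} and (G1) show that $\bS^*$ is
tight. Hence so is $\sum_k\|\Delta S_k\|^2=\|S_n\|^2-2\operatorname{tr}\bS_n$.

Conversely, let $S$ be Lipschitz good. Constant integrands show that $S_n$ is
tight. Apply Lemma \ref{Measure} with $V_n:=2\var S$ and
\[
 C_n:=\{(H\cdot S)_n+\|S_n\|:H\in\Lip_n(S)\}.
\]
In the rest of the proof, expectations refer to $\QQ_n$. The increments of $S$
are integrable, and for some $c$ independent of $n$ we have $\EE\|S_n\|\leq c$
and $\EE(H\cdot S)_n\leq c$ for all $H\in\Lip_n(S)$.

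Let $H$ range over all adapted sequences with $H^*\leq1$, a convex weak$^*$
compact set. Let $R$ range over all bounded adapted sequences with $R_0=0$, and
put
\[
 \Phi(H,R):=\EE\sum_{k=1}^n\Big(\langle H_{k-1},\Delta S_k\rangle
 -\langle\Delta H_k,R_k\rangle+\|R_k\|\,\|\Delta S_k\|\Big).
\]
This is affine and continuous in $H$, and convex in $R$. If $H\in\Lip_n(S)$, then
$\Phi(H,0)\leq c$. Otherwise $\inf_R\Phi(H,R)=-\infty$, as one sees from
$R_k=\lambda\Delta H_k\bone_{\{\|\Delta H_k\|>\|\Delta S_k\|\}}$ with
$\lambda\to\infty$. By the minimax theorem, there is an $R$ with
$\max_H\Phi(H,R)\leq c+1$. With $G:=S+R$, identity \eqref{parts} gives
\[
 \Phi(H,R)=\EE(H\cdot G)_n-\EE\langle H_n,R_n\rangle+\EE A .
\]
Maximizing over each $H_k$ separately, we obtain
\[
 \EE\sum_{k=1}^n\|\EE(\Delta G_k\mid\cF_{k-1})\|+\EE\|R_n\|+\EE A\leq c+1 .
\]
Thus the Doob decomposition $G=M+B$ under $\QQ_n$ satisfies $\EE\var B\leq c+1$
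and $\EE\|M_n\|\leq2c+1$. Burkholder's weak type inequality \cite{Bu}, applied to
each coordinate, gives $\lambda\,\QQ_n(|(K\cdot M)_n|>\lambda)\leq C_d\EE\|M_n\|$
whenever $K^*\leq1$. So $G$ is good and $A$ is tight under $(\QQ_n)$, and
therefore also under $\PP$.
\proofend

\begin{Thm}\label{Small}
Let $S$ be Lipschitz good, and suppose that $S\distr\cU$, where $\cU$ is a
continuous semimartingale in its own filtration. Then $S$ has a negligible
corrector.
\end{Thm}

\proofbegin
We begin with a bound for the increments of $S$ over intervals where its
variation is moderate. For a c\`adl\`ag function $x$, let $F_{N,L}(x)$ be the
supremum of $\sum_{i=1}^N\|x(t_i)-x(s_i)\|$ over non-overlapping, possibly
degenerate intervals $[s_i,t_i]\subset[0,1]$ on each of which $x$ has variation
at most $L$. If $x_n\to x$ uniformly and $x$ is continuous, then
$\limsup_nF_{N,L}(x_n)\leq F_{N,L}(x)$. Indeed, the endpoints converge along
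subsequences, and the variation is lower semicontinuous.

Almost surely, the martingale part of $\cU$ is constant on every interval on
which $\cU$ has finite variation. Hence $F_{N,L}(\cU)\leq\cV$, where $\cV$ is the
total variation of the finite variation part of $\cU$. By Skorokhod's
representation theorem,
\begin{equation}\label{moderate}
 \limsup_{n\to\infty}\PP(F_{N,L}(S)\geq c)\leq\PP(\cV\geq c)
 \qquad\text{for all }N,L,c.
\end{equation}

Let $R$ be a corrector and fix $\vare>0$. With $\sigma_0:=-1$ and
$\min\emptyset:=\infty$, define the stopping times
\[
 \theta_j:=\min\{k>\sigma_{j-1}:\|R_k\|>2\vare\},\qquad
 \sigma_j:=\min\{k>\theta_j:\|R_k\|\leq\vare\}.
\]
Let $J$ be the number of finite $\theta_j$. Call the times in the periods
$[\theta_j,\sigma_j)$ \emph{exceptional}. On the $j$-th period, let $G^\vare$ be
the $\vare$-skeleton of $S$ started at $\theta_j$. At all other times, let
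$G^\vare:=G$. Then $R^\vare:=G^\vare-S$ is adapted, and
\begin{equation}\label{smaller}
 \|R^\vare_k\|\leq\min\{2\vare,\|R_k\|\}.
\end{equation}
Define $B^\vare$ by $B^\vare_0:=0$ and
\[
 \Delta G^\vare_k=\bone_{\{k-1\text{ is not exceptional}\}}\Delta G_k+\Delta B^\vare_k .
\]
We will bound $\var B^\vare$ independently of $\vare$. Put
\[
 D:=\sum_{j=1}^J\|R_{\theta_j}\|\geq2\vare J,\qquad
 W_1:=\sum_{j=1}^J\|S_{\sigma_j\wedge n}-S_{\theta_j}\|,
\]
and let $W_2$ be the sum of the norms of all jumps of the skeletons. At
$k=\theta_j\geq1$ we have $\Delta B^\vare_k=-R_k$. At $k=\sigma_j$ we have
$\|\Delta B^\vare_k\|\leq2\vare+\|\Delta S_k\|$. All other increments of
$B^\vare$ are skeleton jumps or zero. So on the event
$\{\max_k\|\Delta S_k\|\leq\vare\}$, whose probability tends to one,
\[
 \var B^\vare\leq D+3\vare J+W_2\leq\tfrac52D+W_2 .
\]
Let $K:=R_{\theta_j}/\|R_{\theta_j}\|$ on the $j$-th period, and $K:=0$
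elsewhere. Only the last period can be unfinished, so
$(K\cdot R)_n\leq-D+\vare J+R^*\leq-D/2+R^*$. Since $R=G-S$, this yields
\[
 D\leq2\big(R^*+|(K\cdot G)_n|+W_1\big).
\]

Each of $W_1$ and $W_2$ is a sum of norms of increments of $S$ over
non-overlapping intervals. On each of these intervals $S$ has variation at most
$A/\vare+\max_k\|\Delta S_k\|$, which is tight for fixed $\vare$. The number of
intervals is tight as well. Indeed, every skeleton jump exceeds $\vare$, and over
every finished period $S$ or $G$ moves by more than $\vare/2$. The number of such
moves is tight for $S$ because $\cU$ is continuous, and for $G$ by (G1). Thus
\eqref{moderate} gives $\limsup_n\PP(W_i\geq c)\leq\PP(\cV\geq c)$ for $i=1,2$.
Consequently,
\[
 \lim_{c\to\infty}\ \sup_{\vare>0}\ \limsup_{n\to\infty}\PP(\var B^\vare>c)=0 .
\]
By a diagonal argument, $\var B^{\vare_n}$ is tight if $\vare_n\downarrow0$
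slowly enough. Then $G^{\vare_n}$ is good, and by \eqref{smaller}, $R^{\vare_n}$
is a negligible corrector.
\proofend

\begin{Thm}\label{Rough}
Let $S$ be Lipschitz good, and put
$\varrho(j,k):=\|S_k-S_j\|+\|\bS_{j,k}\|^{1/2}$. Then for every $p>2$, the
variables
\[
 \max_{0=k_0<\dots<k_r=n}\ \sum_{i=1}^r\varrho(k_{i-1},k_i)^p,\qquad n\in\NN,
\]
are tight.
\end{Thm}

\proofbegin
Let $R$ be a corrector, and put
$\bar A_k:=\sum_{l\leq k}(\|R_{l-1}\|+\|R_l\|)\|\Delta S_l\|$. Since
$\|R_{l-1}\|\leq\|R_l\|+\|\Delta G_l\|+\|\Delta S_l\|$, Theorem \ref{Structure}
and (G1) show that $\bar A_n$ is tight.

Fix $h\in(0,1]$. We define stopping times $\tau_i$ and an array $Z$ recursively,
starting from $\tau_0:=0$ and $Z_0:=0$. Let
$\Delta Z_l:=h^{-1}(S_{l-1}-S_{\tau_i})\Delta G_l^\top$ for
$\tau_i<l\leq\tau_{i+1}$, where $\tau_{i+1}$ is the first $k>\tau_i$ with
\[
 \|G_k-G_{\tau_i}\|>h\quad\text{or}\quad\bar A_k-\bar A_{\tau_i}>h^2
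 \quad\text{or}\quad\|Z_k-Z_{\tau_i}\|>h .
\]

Let $\tau:=\tau_i\leq k<\tau_{i+1}$, and consider the closed ball with center
$G_\tau$ and radius $2h$. If $l\in[\tau,k]$ and $S_l$ is outside this ball, then
$\|R_l\|>h$. Hence the steps of $S$ in $[\tau,k]$ with an endpoint outside the
ball have total length at most $h$. Splitting the path at its first and last
visits to the ball, if any, we get $\|S_k-S_\tau\|\leq5h$. In particular, the
integrand defining $Z$ is bounded by $5$, and $\|R_k-R_\tau\|\leq6h$.

If $\|R_\tau\|>7h$, then $\|R_l\|>h$ on $[\tau,k]$. So $S$ has variation at most
$h$ there, and $\|\bS_{\tau,k}\|\leq h^2$. Otherwise $\|R_k\|\leq13h$, and
\eqref{parts} with $H=S-S_\tau$ gives $\|\bS_{\tau,k}\|\leq h^2+h^2+65h^2$. Using
$\bS_{j,k}=\bS_{\tau,k}-\bS_{\tau,j}-(S_j-S_\tau)(S_k-S_j)^\top$, we conclude that
$\varrho(j,k)\leq24h$ whenever $(j,k]$ contains no $\tau_i$.

Let $N(h)$ be the number of $\tau_i$ in $(0,n]$. In any partition, at most $N(h)$
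intervals have $\varrho>24h$. The variable in the statement is therefore at most
\begin{equation}\label{dyadic}
 N(1)\max_{j\leq k}\varrho(j,k)^p+48^p\sum_{r\geq1}2^{-rp}N(2^{-r}).
\end{equation}
The maximum is tight by Theorem \ref{Structure}. By the definition of the
stopping times,
\[
 h^2N(h)\leq\bar A_n+\sum_{i<N(h)}\big(\|G_{\tau_{i+1}}-G_{\tau_i}\|^2
 +\|Z_{\tau_{i+1}}-Z_{\tau_i}\|^2\big).
\]
Decompose $G$ as in (G2), and let $E_c$ be the event that $\bar A_n$, $\var B$
and $\langle M\rangle_n$ are at most $c$. On $E_c$, $M$ agrees with the
martingale having increments $\Delta M_k\bone_{\{\langle M\rangle_k\leq c\}}$.
Orthogonality of martingale increments now gives
\[
 \EE\big(N(h)\bone_{E_c}\big)\leq(c+52c+52c^2)h^{-2}.
\]
Since $p>2$ and $\inf_n\PP(E_c)\to1$ as $c\to\infty$, \eqref{dyadic} is tight.
\proofend

\medskip
If in addition $(S,\bS)$ converges to a continuous limit, then on a Skorokhod
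representation the $p$-variation rough path distance to the limit tends to zero
in probability, for every $p\in(2,3)$. This follows from Theorem \ref{Rough} by
the usual interpolation between the uniform norm and the $p'$-variation,
$2<p'<p$.

\begin{Ex}\label{IPex}
In \cite[Example 2.3]{IP}, the steps number $3j-2$, $3j-1$ and $3j$ of $S$ are
$\eta_j/\sqrt n$, $\eta_j/\sqrt n$ and $-\eta_j/\sqrt n$, where the $\eta_j$ are
independent and standard normal. This array is not good. Put
$R_{3j-1}:=-\eta_j/\sqrt n$, and $R_k:=0$ for all other $k$. Then $S+R$ is an
$L^2$-bounded martingale and $A\stoch1/3$. Thus $S$ is Lipschitz good, with the
negligible corrector $R$.
\end{Ex}

\section{Convergence of integrals of controlled step processes}

Let $H$ and $H'$ be arrays with values in $\RR^q$ and $\RR^{q\times d}$.
Borrowing a term from Gubinelli \cite{Gu}, we say that $H$ is \emph{controlled}
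by $S$ with \emph{slope} $H'$ if
\[
 \sum_{k=1}^n\|\Delta H_k-H'_k\Delta S_k\|\quad\text{is tight.}
\]
For example, let $f$ be continuously differentiable, and let $S^*$, $V^*$ and
$\var V$ be tight. The array $V$ may consist of the time variable, time integrals
and running maxima of $S$. Then $H_k:=f(S_k,V_k)$ is controlled, with slope
$H'_k=\int_0^1\partial_xf(S_{k-1}+s\Delta S_k,V_{k-1})\,\dd s$.

The simplest controlled integrand is $S$ itself, and we assume that its integral
converges:
\begin{equation}\label{basic}
 (S,\bS)\distr(\cU,\bU),\qquad
 \text{$\cU$ is a continuous semimartingale in its own filtration.}
\end{equation}
Then $\bU$ is continuous, because $\|\Delta\bS_k\|\leq S^*\|\Delta S_k\|$. Put
\[
 \Gamma_t:=\bU_t-\int_0^t\cU_s\,\dd\cU_s^\top .
\]
The It\^o integral is a limit of Riemann sums, so it is the same in every
filtration in which $\cU$ is a semimartingale. In Example \ref{IPex} one has
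$\Gamma_t=-t/3$.

\begin{Thm}\label{Conv}
Under \eqref{basic}, the following assertions are equivalent.
\begin{enumerate}
\item[\textup{(i)}] $S$ is Lipschitz good.
\item[\textup{(ii)}] $S$ has a negligible corrector.
\item[\textup{(iii)}] $\Gamma$ has finite variation, and the following holds
 whenever $H$ is controlled by $S$ with slope $H'$ and $(S,\bS,H,H')$ converges
 to a continuous process $(\cU,\bU,\cH,\cH')$. The process $\cU$ is a
 semimartingale in the filtration of this limit, and, jointly with
 $(S,\bS,H,H')$,
 \[
  \sum_{k=1}^{\lfloor nt\rfloor}H_{k-1}\Delta S_k^\top\distr
  \int_0^t\cH_s\,\dd\cU_s^\top+\int_0^t\cH'_s\,\dd\Gamma_s .
 \]
\end{enumerate}
For every negligible corrector $R$, the array
$\Gamma^R_k:=\sum_{l\leq k}\Delta S_lR_l^\top$ satisfies
$(S,\bS,\Gamma^R)\distr(\cU,\bU,\Gamma)$.
\end{Thm}

\proofbegin
By Theorem \ref{Small}, (i) implies (ii).

Let $R$ be a negligible corrector, and let $H$, $H'$ be as in (iii). Since
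$\var\Gamma^R=A$, the array $\Gamma^R$ is good. We have
\[
 \sum_{l=1}^n\|\Delta H_lR_l^\top-H'_{l-1}\Delta\Gamma^R_l\|
 \leq R^*\sum_{l=1}^n\|\Delta H_l-H'_l\Delta S_l\|+A\max_l\|\Delta H'_l\|\stoch0 .
\]
Hence \eqref{parts} gives
\begin{equation}\label{expansion}
 \sum_{l\leq k}H_{l-1}\Delta S_l^\top\approx
 \sum_{l\leq k}H_{l-1}\Delta G_l^\top+\sum_{l\leq k}H'_{l-1}\Delta\Gamma^R_l .
\end{equation}
With $H=S$ in \eqref{parts} we get
\begin{equation}\label{area}
 \bS_k\approx\sum_{l\leq k}S_{l-1}\Delta G_l^\top+\Gamma^R_k .
\end{equation}
Apply (G3) to $G\approx S$ and $K=(S,\bS,H,H')$. It shows that $\cU$ is a
semimartingale in the filtration of the limit, and by \eqref{area}, that
$\Gamma^R\distr\Gamma$ jointly with $K$. The choice $H=0$, $H'=0$ proves the last
assertion of the theorem. As the variation is lower semicontinuous and $A$ is
tight, $\Gamma$ has finite variation. Now apply (G3) to the good array
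$(G,\Gamma^R)$. Together with \eqref{expansion}, this proves (iii).

Finally, suppose that (i) fails. For fixed $n$ we have
$|(K\cdot S)_n|\leq\var S$ for all $K\in\Lip_n(S)$. So there are $\delta>0$,
indices $n_1<n_2<\dots$ and $K^{n_j}\in\Lip_{n_j}(S)$ such that
\[
 \PP\big(|(K^{n_j}\cdot S^{n_j})_{n_j}|>j\big)>\delta .
\]
Put $H^{n_j}:=K^{n_j}/j$, and $H^n:=0$ for all other $n$. Let
$H'_k:=\Delta H_k\Delta S_k^\top/\|\Delta S_k\|^2$, with $H'_k:=0$ if $k=0$ or
$\Delta S_k=0$. Then $\Delta H_k=H'_k\Delta S_k$, and both $H$ and $H'$ tend to
zero uniformly. By (iii), the integral of $H$ would tend to zero. Its trace
$(H\cdot S)_n$ does not, so (iii) fails.
\proofend

\begin{Thm}\label{Class}
Let $\cU$ and $\Gamma$ be continuous processes starting from zero, with values in
$\RR^d$ and $\RR^{d\times d}$. The law of $(\cU,\Gamma)$ arises from a Lipschitz
good array satisfying \eqref{basic} if and only if
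\begin{enumerate}
\item[\textup{(i)}] $\cU$ is a semimartingale in the filtration of $(\cU,\Gamma)$,
\item[\textup{(ii)}] $\Gamma$ has finite variation,
\item[\textup{(iii)}] $Q:=[\cU]-\Gamma-\Gamma^\top$ has positive semidefinite
 increments, where $[\cU]$ is the quadratic covariation matrix of $\cU$.
\end{enumerate}
\end{Thm}

\proofbegin
Necessity of (i) and (ii) is contained in Theorem \ref{Conv}. Comparing
$\bS_k+\bS_k^\top=S_kS_k^\top-\sum_{l\leq k}\Delta S_l\Delta S_l^\top$ with
It\^o's formula, we obtain
\begin{equation}\label{QV}
 \sum_{l\leq\lfloor nt\rfloor}\Delta S_l\Delta S_l^\top\distr Q_t,
\end{equation}
which gives (iii).

Conversely, assume (i)--(iii), and let $\cF^n_k$ be generated by $(\cU,\Gamma)$
up to time $k/n$. Put $N:=\lfloor\sqrt n\rfloor$, $k_i:=\lfloor in/N\rfloor$ and
$t_i:=k_i/n$. Let $u_i$, $q_i$ and $a_i$ be the increments of $\cU$, $Q$ and
$(\Gamma-\Gamma^\top)/2$ over $[t_{i-1},t_i]$. They are
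$\cF^n_{k_i}$-measurable. Let $S$ vanish up to time $k_1$. During the block
$(k_i,k_{i+1}]$, $1\leq i<N$, let $S$ do the following and then rest.
\begin{itemize}
\item For each column $v$ of $(q_i/2)^{1/2}$, it makes the two steps $v$ and $-v$.
\item For each $r<s$, it runs around a square parallel to the $(r,s)$ coordinate
 plane with signed area $(a_i)_{r,s}$.
\item It runs along the segment from $\cU_{t_{i-1}}$ to $\cU_{t_i}$.
\end{itemize}
Each side of a square, and the final segment, is covered in
$\ell:=\lfloor n^{1/4}\rfloor$ equal steps. For large $n$ this fits into the
block; for the remaining $n$, put $S:=0$.

The length $\lambda_i$ of this path satisfies
$\lambda_i^2\leq C_d(\|u_i\|^2+\|q_i\|+\|a_i\|)$. So $\max_i\lambda_i\to0$, and
$\sum_i\lambda_i^2$ is tight. Let $\omega_i$ be the oscillation of $\cU$ on
$[t_i,t_{i+1}]$. By localization and Doob's inequality, $\sum_i\omega_i^2$ is
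tight. Put $R_k:=\cU_{k/n}-S_k$ and $\lambda_0:=0$. Then $S+R$ is good by (i), and
$\|R_k\|\leq\lambda_i+\omega_i$ on the $i$-th block. Thus
$A\leq\sum_i\lambda_i(\lambda_i+\omega_i)$, and $R$ is a negligible corrector.

The three parts of the $i$-th block contribute $-q_i/2$, $a_i$ and
$\cU_{t_{i-1}}u_i^\top+u_iu_i^\top/2$ to $\bS$, up to a total error of at most
$\lambda_i^2/\ell$. Inside the block, $\bS$ moves by at most
$S^*\lambda_i+\lambda_i^2$. Hence $\bS$ converges uniformly in probability to
\[
 -\tfrac12Q+\tfrac12(\Gamma-\Gamma^\top)+\int\cU\,\dd\cU^\top+\tfrac12[\cU]
 =\int\cU\,\dd\cU^\top+\Gamma .
\]
This proves \eqref{basic} with the prescribed $\Gamma$.
\proofend

\medskip
Let $a:\RR^q\to\RR^q$ be continuous, and let $b:\RR^q\to\RR^{q\times d}$ be
continuously differentiable. Denote the columns of $b$ by $b_j$ and their Jacobi
matrices by $Db_j$. For $x_0\in\RR^q$, consider the difference equation
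\begin{equation}\label{recursion}
 X_0=x_0,\qquad\Delta X_k=n^{-1}a(X_{k-1})+b(X_{k-1})\Delta S_k .
\end{equation}

\begin{Cor}\label{Equation}
Let $S$ be Lipschitz good and satisfy \eqref{basic}. Suppose that $a$, $b$ and
all $Db_j$ are bounded. Then $(S,\bS,X)$ is tight, and every limit point
$(\cU,\bU,\cX)$ is continuous and satisfies
\begin{equation}\label{limitSDE}
 \dd\cX_t=a(\cX_t)\,\dd t+b(\cX_t)\,\dd\cU_t
 +\sum_{i,j=1}^d(Db_j\,b_i)(\cX_t)\,\dd\Gamma^{i,j}_t,\qquad\cX_0=x_0 .
\end{equation}
\end{Cor}

\proofbegin
Let $R$ be a negligible corrector. We have
$\|\Delta b(X)_k\|\leq C(n^{-1}+\|\Delta S_k\|)$. So \eqref{parts}, applied to
the columns of $b(X)$, shows that $X^*$ is tight. Since $Db_j$ is uniformly
continuous on compact sets and $\max_k\|\Delta X_k\|\stoch0$, there are random
variables $\delta_n\stoch0$ with
\[
 \|\Delta b_j(X)_k-(Db_j\,b)(X_{k-1})\Delta S_k\|\leq Cn^{-1}+\delta_n\|\Delta S_k\| .
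\]
Using \eqref{parts} again, we obtain
\[
 X_k\approx\widetilde X_k:=x_0+\sum_{l\leq k}F(X_{l-1})\Delta Z_l,\qquad
 Z_k:=(k/n,G_k,\Gamma^R_k),
\]
where the bounded continuous function $F$ collects the coefficients of
\eqref{limitSDE}. The array $Z$ is good, and it converges to $(t,\cU,\Gamma)$ by
Theorem \ref{Conv}. Hence $\widetilde X$ is good.

Let $Y$ be the $\vare$-skeleton of $\widetilde X$ started at $0$. By (G1), the
number $N$ of its jumps is tight. The modulus of continuity of
$\sum_{l\leq k}F(Y_{l-1})\Delta Z_l$ is at most $C(N+1)$ times that of $Z$. By
(G1) again, the uniform distance between this array and $\widetilde X-x_0$ tends
to zero in probability as $n\to\infty$ and then $\vare\downarrow0$. Thus $X$ is
tight with continuous limit points, and (G3) gives \eqref{limitSDE}.
\proofend

\section{Convergence of step processes with stationary increments}

Let $T$ be an invertible, bimeasurable, ergodic measure preserving transformation
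of a probability space. Let $\cF_0\subset T^{-1}\cF_0$ be a $\sigma$-algebra, and
put $\cF_k:=T^{-k}\cF_0$. For a random vector $f$, write $f_k:=f\circ T^k$. In
this section $\xi$ is an $\cF_0$-measurable random vector in $\RR^d$, and
\[
 S^n_k:=n^{-1/2}(\xi_1+\dots+\xi_k),\qquad\cF^n_k:=\cF_k .
\]
No moment of $\xi$ and no convergence of $S$ is assumed.

\begin{Thm}\label{Stat}
The array $S$ is Lipschitz good if and only if $\EE\|\xi\|^2<\infty$ and there is
an $\cF_0$-measurable random vector $g$ such that $m:=\xi+g-g_{-1}$ satisfies
\begin{equation}\label{cond}
 \EE\|m\|^2<\infty,\qquad\EE(m\mid\cF_{-1})=0,\qquad\text{and}\qquad
 \EE\|\xi\|\,\|g\|<\infty .
\end{equation}
In this case \eqref{basic} holds, $\cU$ is a Wiener process with variance matrix
$\Sigma:=\EE mm^\top$, and $\Gamma_t=t\Lambda$ with $\Lambda:=\EE\xi g^\top$.
\end{Thm}

\proofbegin
We first prove sufficiency. Put $R_k:=g_k/\sqrt n$. Then $G=S+R$ has the
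martingale increments $m_k/\sqrt n$, and $\EE A=\EE\|\xi\|\|g\|$. So $R$ is a
corrector. To see that it is negligible, fix $\vare>0$ and let
\[
 M^\vare_k:=\frac1{\sqrt n}\sum_{l\leq k}m_l\bone_{\{\|R_{l-1}\|>\vare\}},\qquad
 V^\vare:=\frac1{\sqrt n}\sum_{l\leq n}\|\xi_l\|\bone_{\{\|R_l\|>\vare\}} .
\]
By dominated convergence,
\[
 \EE\|M^\vare_n\|^2=\EE\|m_1\|^2\bone_{\{\|g\|>\vare\sqrt n\}}\to0,\qquad
 \EE V^\vare\leq\vare^{-1}\EE\|\xi\|\|g\|\bone_{\{\|g\|>\vare\sqrt n\}}\to0 .
\]
On the event $\{\|R_0\|\leq\vare\}$, sum the increments of $R$ from the last
index $j\leq k$ with $\|R_j\|\leq\vare$ up to $k$. This gives
\[
 R^*\leq\vare+n^{-1/2}\max_{1\leq l\leq n}\|m_l\|+2(M^\vare)^*+V^\vare .
\]
Hence $R^*\stoch0$. The invariance principle for stationary ergodic martingale
differences yields $S\distr\cU$. By the ergodic theorem, $\Gamma^R$ converges
uniformly to $t\Lambda$. Now \eqref{area}, which only uses \eqref{parts}, and
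(G3) give \eqref{basic} with $\Gamma_t=t\Lambda$.

We turn to necessity. By Theorem \ref{Structure},
$n^{-1}\sum_{k\leq n}\|\xi_k\|^2$ is tight, so $\EE\|\xi\|^2<\infty$ by the
ergodic theorem. We may assume that $\PP(\xi\neq0)>0$.

\emph{Approximate solutions.}
Choose $c$ with $\PP(|(H\cdot S)_n|>c)\leq1/2$ for all $n$ and all
$H\in\Lip_n(S)$. Let $h$ be bounded and $\cF_0$-measurable with
$\|h-h_{-1}\|\leq\|\xi\|$. Then $H_k:=h_k/\sqrt n$ belongs to $\Lip_n(S)$ for
large $n$, and $(H\cdot S)_n\to\EE\langle h_{-1},\xi\rangle$ a.s. Therefore
$\EE\langle h_{-1},\xi\rangle\leq c$.

Fix $L\in\NN$. For $\cF_0$-measurable $h$ and $g$, with $\|h\|\leq L$ and $g$
bounded, put
\begin{align*}
 \Phi(h,g)&:=\EE\big(\langle h_{-1},\xi\rangle-\langle h-h_{-1},g\rangle+\|\xi\|\|g\|\big)\\
 &\phantom{:}=\EE\langle h_{-1},\xi+g-g_{-1}\rangle+\EE\|\xi\|\|g\| .
\end{align*}
As in the proof of Theorem \ref{Structure}, $\inf_g\Phi(h,g)\leq c$ for every
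$h$. The minimax theorem provides a bounded $\cF_0$-measurable $g^L$ such that
\begin{equation}\label{approx}
 \EE\|\xi\|\|g^L\|+L\,\EE\|y^L-g^L_{-1}\|\leq c+1,\qquad
 y^L:=\EE(\xi+g^L\mid\cF_{-1}).
\end{equation}

\emph{Almost sure convergence.}
The variable $\zeta:=\EE(\|\xi+g^L\|\mid\cF_{-1})-\|y^L\|$ is nonnegative. Since
$\EE\|g^L\|=\EE\|g^L_{-1}\|$, \eqref{approx} gives $\EE\zeta\leq\EE\|\xi\|+c+1$.
Thus, for every $\cF_{-1}$-measurable $w$ with values in $[0,1]$,
\[
 \EE w\|g^L\|\leq\EE\|\xi\|+\EE\zeta+\EE w\|y^L\|\leq\EE w\|g^L_{-1}\|+C,
\]
where $C:=2\EE\|\xi\|+2(c+1)$. Take $w=1\wedge\|\xi_{-j}\|$ for $j\geq1$. By
stationarity and induction, starting from \eqref{approx}, we get
$\EE(1\wedge\|\xi_{-j}\|)\|g^L\|\leq C(j+1)$ for all $j\geq0$. So $(g^L)$ is
bounded in $L^1(\bar w\,\dd\PP)$, where
\[
 \bar w:=\sum_{j\geq0}2^{-j}(1\wedge\|\xi_{-j}\|).
\]
By ergodicity, $\bar w>0$ a.s.

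By the theorem of Koml\'os \cite{Ko}, the Ces\`aro means of a subsequence of
$(g^L)$ converge a.s.\ to a finite $\cF_0$-measurable $g$. The averages of the
terms number $L+1,\dots,2L$ of this subsequence have the same limit. By
convexity, these averages still satisfy \eqref{approx}. We may therefore assume
that $g^L\to g$ a.s. Fatou's lemma gives $\EE\|\xi\|\|g\|\leq c+1$. By
\eqref{approx},
\[
 y^L\stoch g_{-1},\qquad m^L:=\xi+g^L-y^L\stoch m .
\]

\emph{The martingale property.}
We fix one coordinate and omit its index. Let $\varphi_L(x):=x^2/2$ for
$|x|\leq L$, and $\varphi_L(x):=L|x|-L^2/2$ otherwise. Then
$0\leq\varphi_L''\leq1$ and $|\varphi_L'(x)|\leq|x|\wedge L$. Hence
\begin{align*}
 \EE\varphi_L(\xi+g^L)&\leq\EE\varphi_L(g^L)+\EE|\xi g^L|+\tfrac12\EE\xi^2,\\
 \EE\varphi_L(y^L)&\geq\EE\varphi_L(g^L_{-1})-L\,\EE|y^L-g^L_{-1}| .
\end{align*}
Subtract, and use stationarity, \eqref{approx} and $\EE\varphi_L'(y^L)m^L=0$. We
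obtain
\[
 \EE\big(\varphi_L(y^L+m^L)-\varphi_L(y^L)-\varphi_L'(y^L)m^L\big)
 \leq C':=c+1+\tfrac12\EE\xi^2 .
\]
The integrand is nonnegative. On $\{|y^L|\leq L/2\}$ it is at least
$\varphi_{L/2}(m^L)$, because $\varphi_L''=1$ within distance $L/2$ of $y^L$.
So $\widetilde m^L:=m^L\bone_{\{|y^L|\leq L/2\}}$ satisfies
\[
 \EE\big(|\widetilde m^L|\min\{|\widetilde m^L|,L/2\}\big)\leq2C',\qquad
 \EE(\widetilde m^L\mid\cF_{-1})=0,\qquad\widetilde m^L\stoch m .
\]
The first relation makes $(\widetilde m^L)$ uniformly integrable, so
$\EE(m\mid\cF_{-1})=0$. By Fatou's lemma, it also gives $\EE m^2\leq2C'$.
\proofend

\begin{Cor}\label{Diff}
Suppose that $\EE\|\xi\|^2<\infty$ and that \eqref{cond} holds. Let $a$ be
continuous and $b$ continuously differentiable, and let $\cW$ be a standard
Wiener process. Assume that the equation
\begin{equation}\label{diffusion}
 \dd\cX_t=\Big(a+\sum_{i,j=1}^d\Lambda_{i,j}\,Db_j\,b_i\Big)(\cX_t)\,\dd t
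 +b(\cX_t)\Sigma^{1/2}\,\dd\cW_t
\end{equation}
has a non-exploding weak solution, unique in law, for every initial value. Then
the solution $X$ of \eqref{recursion} converges in distribution to the solution
$\cX$ of \eqref{diffusion} with $\cX_0=x_0$.
\end{Cor}

\proofbegin
For $r>\|x_0\|$, multiply $a$ and $b$ by a smooth compactly supported function
equal to one on the ball of radius $r+1$. Let $X^{(r)}$ be the corresponding
solution of \eqref{recursion}. It equals $X$ unless it leaves the open ball of
radius $r$. By Theorem \ref{Stat} and Corollary \ref{Equation}, $X^{(r)}$ is
tight, and its limit points solve \eqref{diffusion} until they leave this ball.
Well-posedness implies uniqueness for the stopped martingale problem (Ethier and
Kurtz \cite[Theorem 4.6.1]{EK}). So up to the exit time, each limit point has the
law of $\cX$. For a continuous functional $f$ with $|f|\leq1$, it follows that
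\[
 \limsup_{n\to\infty}|\EE f(X)-\EE f(\cX)|\leq4\,\PP\Big(\sup_{t\leq1}\|\cX_t\|\geq r\Big).
\]
It remains to let $r\to\infty$.
\proofend

\medskip
Let $\alpha(k)$ be the supremum of $|\PP(E\cap E')-\PP(E)\PP(E')|$ over
$E\in\cF_0$ and $E'\in\sigma(\xi_k)$. Let
$Q_\xi(u):=\inf\{x\geq0:\PP(\|\xi\|>x)\leq u\}$. Condition (ii) below is that of
Dedecker and Rio \cite{DR}, and (iii) is that of Doukhan, Massart and Rio
\cite{DMR}. For bounded centered $\xi$, (iii) only asks that
$\sum_k\alpha(k)<\infty$.

\begin{Cor}\label{Mix}
Let $\EE\|\xi\|^2<\infty$, and put
$Y^{(N)}:=\xi\,\EE(\xi_1+\dots+\xi_N\mid\cF_0)^\top$. Each of the following
conditions implies \eqref{cond}:
\begin{enumerate}
\item[\textup{(i)}] $Y^{(N)}$ is bounded in $L^1$;
\item[\textup{(ii)}] $Y^{(N)}$ converges in $L^1$;
\item[\textup{(iii)}] $\EE\xi=0$ and
 $\sum_{k\geq1}\int_0^{\alpha(k)}Q_\xi(u)^2\,\dd u<\infty$.
\end{enumerate}
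Hence Theorems \ref{Rough} and \ref{Conv} and Corollary \ref{Diff} apply. Under
\textup{(ii)} or \textup{(iii)},
\[
 \Lambda=\sum_{k\geq1}\EE\xi\xi_k^\top,\qquad
 \Sigma=\EE\xi\xi^\top+\Lambda+\Lambda^\top .
\]
\end{Cor}

\proofbegin
Under (iii), Rio's covariance inequality \cite{R} bounds the $L^1$ norm of each
entry of $\xi\,\EE(\xi_k\mid\cF_0)^\top$ by $4\int_0^{\alpha(k)}Q_\xi(u)^2\,\dd u$.
So (iii) implies (ii), as noted in \cite{DR}. Clearly (ii) implies (i).

Assume (i), and put $R_k:=\EE(S_n-S_k\mid\cF_k)$. Then
$\EE A=n^{-1}\sum_{N<n}\EE\|Y^{(N)}\|$ is bounded, and so is
\[
 \EE\|S_n\|^2=\EE\|\xi\|^2+2\,\EE\sum_{k=1}^n\langle\Delta S_k,R_k\rangle .
\]
Thus $G_k=\EE(S_n\mid\cF_k)$ is an $L^2$-bounded martingale, and $R$ is a
corrector. Theorems \ref{Structure} and \ref{Stat} give \eqref{cond}.

Let $M_k:=n^{-1/2}(m_1+\dots+m_k)$. By the proof of Theorem \ref{Stat},
$S\approx M$. As $S_n-M_n$ is bounded in $L^2$, it tends to zero in $L^1$. Since
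\[
 R_k=\EE(S_n-M_n\mid\cF_k)-(S_k-M_k),
\]
Doob's inequality shows that $R$ is negligible. By Theorem \ref{Conv},
\[
 \Gamma^R_n=\frac1n\sum_{k=1}^nY^{(n-k)}\circ T^k\stoch\Lambda .
\]
If $Y^{(N)}\to Y$ in $L^1$, then this average tends to $\EE Y$ by the ergodic
theorem. This is the formula for $\Lambda$. The formula for $\Sigma$ follows from
\eqref{QV}.
\proofend

\begin{Ex}\label{Linear}
Theorem \ref{Stat} can also show that no corrector exists. Let $(\eta_k)$ be a
two-sided sequence of independent standard normal variables generating the
filtration. Let $\xi:=\sum_{j\geq0}c_j\eta_{-j}$ with $\sum_j|c_j|<\infty$, and
put $\bar c:=\sum_jc_j$ and $r_j:=\sum_{i>j}c_i$. We claim that $S$ is Lipschitz
good if and only if $\sum_jr_j^2<\infty$.

If the series converges, then $g:=\sum_jr_j\eta_{-j}$ satisfies \eqref{cond}.
Conversely, assume \eqref{cond}. The sums $\sum_{k=1}^n(\xi_k-\bar c\eta_k)$ are
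$o(\sqrt n)$ in $L^2$. So the sums of the martingale differences
$m_k-\bar c\eta_k$ are $o(\sqrt n)$ in probability, and the central limit theorem
forces $m=\bar c\eta_0$. Hence $\sum_{k=1}^n(\xi_k-\bar c\eta_k)=g-g_n$ is tight.
These variables are Gaussian with variance at least $\sum_{j<n}r_j^2$, which
proves the claim.

For $c_j=(j+1)^{-\beta}$, the invariance principle holds for all $\beta>1$. As
$d=1$, Taylor's formula and the ergodic theorem then give convergence of
$\sum_kf(S_{k-1})\Delta S_k$ for every continuously differentiable $f$.
Convergence for all controlled integrands, in the sense of Theorem \ref{Conv},
holds exactly when $\beta>3/2$.
\end{Ex}

\begin{thebibliography}{99}

\bibitem{Bu} D.~L. Burkholder, Martingale transforms, \emph{Ann. Math. Statist.}
 \textbf{37} (1966), 1494--1504.

\bibitem{CF} I. Chevyrev and P.~K. Friz, Canonical RDEs and general
 semimartingales as rough paths, \emph{Ann. Probab.} \textbf{47} (2019), 420--463.

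\bibitem{CFKMZ} I. Chevyrev, P.~K. Friz, A. Korepanov, I. Melbourne and H. Zhang,
 Deterministic homogenization under optimal moment assumptions for fast-slow
 systems. Part 2, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{58}
 (2022), 1328--1350.

\bibitem{CL} L. Coutin and A. Lejay, Semi-martingales and rough paths theory,
 \emph{Electron. J. Probab.} \textbf{10} (2005), 761--785.

\bibitem{DR} J. Dedecker and E. Rio, On the functional central limit theorem for
 stationary processes, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}
 \textbf{36} (2000), 1--34.

\bibitem{DOP} J.-D. Deuschel, T. Orenshtein and N. Perkowski, Additive
 functionals as rough paths, \emph{Ann. Probab.} \textbf{49} (2021), 1450--1479.

\bibitem{DMR} P. Doukhan, P. Massart and E. Rio, The functional central limit
 theorem for strongly mixing processes, \emph{Ann. Inst. H. Poincar\'e Probab.
 Statist.} \textbf{30} (1994), 63--82.

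\bibitem{EFO} M. Engel, P.~K. Friz and T. Orenshtein, Nonlinear effects within
 invariance principles, preprint (2024).

\bibitem{EK} S.~N. Ethier and T.~G. Kurtz, \emph{Markov Processes:
 Characterization and Convergence}, Wiley, New York, 1986.

\bibitem{F} K. Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. U.S.A.}
 \textbf{39} (1953), 42--47.

\bibitem{GM} M. Galton and I. Melbourne, Iterated invariance principle for slowly
 mixing dynamical systems, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}
 \textbf{58} (2022), 1284--1304.

\bibitem{G} M.~I. Gordin, The central limit theorem for stationary processes,
 \emph{Soviet Math. Dokl.} \textbf{10} (1969), 1174--1176.

\bibitem{Gu} M. Gubinelli, Controlling rough paths, \emph{J. Funct. Anal.}
 \textbf{216} (2004), 86--140.

\bibitem{H} B.~E. Hansen, Convergence to stochastic integrals for dependent
 heterogeneous processes, \emph{Econometric Theory} \textbf{8} (1992), 489--500.

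\bibitem{IbP} R. Ibragimov and P.~C.~B. Phillips, Regression asymptotics using
 martingale convergence methods, \emph{Econometric Theory} \textbf{24} (2008),
 888--947.

\bibitem{IP} M. Isp\'any and G. Pap, A note on weak convergence of random step
 processes, \emph{Acta Math. Hungar.} \textbf{126} (2010), 381--395;
 arXiv:math/0701803.

\bibitem{JS} J. Jacod and A.~N. Shiryaev, \emph{Limit Theorems for Stochastic
 Processes}, 2nd ed., Springer, Berlin, 2003.

\bibitem{JMP} A. Jakubowski, J. M\'emin and G. Pag\`es, Convergence en loi des
 suites d'int\'egrales stochastiques sur l'espace $\mathbb{D}^1$ de Skorokhod,
 \emph{Probab. Theory Related Fields} \textbf{81} (1989), 111--137.

\bibitem{JK} E. Jouini and H. Kallal, Martingales and arbitrage in securities
 markets with transaction costs, \emph{J. Econom. Theory} \textbf{66} (1995),
 178--197.

\bibitem{KM} D. Kelly and I. Melbourne, Smooth approximation of stochastic
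 differential equations, \emph{Ann. Probab.} \textbf{44} (2016), 479--520.

\bibitem{Ko} J. Koml\'os, A generalization of a problem of Steinhaus, \emph{Acta
 Math. Acad. Sci. Hungar.} \textbf{18} (1967), 217--229.

\bibitem{KP1} T.~G. Kurtz and P. Protter, Weak limit theorems for stochastic
 integrals and stochastic differential equations, \emph{Ann. Probab.} \textbf{19}
 (1991), 1035--1070.

\bibitem{KP2} T.~G. Kurtz and P. Protter, Characterizing the weak convergence of
 stochastic integrals, in: \emph{Stochastic Analysis (Durham, 1990)}, Cambridge
 Univ. Press, 1991, 255--259.

\bibitem{LW} Z.-Y. Lin and H.-C. Wang, On convergence to stochastic integrals,
 arXiv:1006.4693.

\bibitem{R} E. Rio, Covariance inequalities for strongly mixing processes,
 \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{29} (1993), 587--597.

\bibitem{SW} A. S{\o}jmark and F. Wunderlich, Weak convergence of stochastic
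 integrals on Skorokhod space in Skorokhod's $J_1$ and $M_1$ topologies,
 arXiv:2309.12197.

\bibitem{Su} H.~J. Sussmann, Limits of the Wong--Zakai type with a modified drift
 term, in: \emph{Stochastic Analysis}, Academic Press, Boston, 1991, 475--493.

\bibitem{Y} J.-A. Yan, Caract\'erisation d'une classe d'ensembles convexes de
 $L^1$ ou $H^1$, in: \emph{S\'eminaire de Probabilit\'es XIV}, Lecture Notes in
 Math. \textbf{784}, Springer, 1980, 220--222.

\end{thebibliography}

\end{document}
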